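\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{condition}{Condition}
\def\ga{\gamma}
\def\ep{\epsilon}
\def\thh{\widehat{\theta}}
\def\psih{\widehat{\psi}}
\def\Dc{\mathcal{D}}
\def\Rb{\mathbb{R}}

\title{\bf Safely Robust Small Area Estimation: Risk Guarantees for Tuning by Minimum Robust Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptively robust small area estimator of Kurisu, Ishihara and Sugasawa selects the tuning parameter of $\ga$-divergence by making its own reported variances as small as possible. This paper asks whether such a rule can be trusted when nothing is assumed about the areal parameters, and shows that it can. Suppose that there are $m$ areas and $p$ covariates, and that both the criterion and the squared errors are weighted by the inverse squared sampling variances. If the sampling variances exceed an explicit threshold, the total risk is at most that of the standard empirical Bayes estimator plus $O(p\log m)$, uniformly over all areal parameters and all designs. Both the order and the threshold are sharp. In contrast, selection by Stein's risk estimate can lose $\sqrt m$ with nonvanishing probability. For equal sampling variances, we also prove an oracle inequality under arbitrary outlying areas, with no separation or moment conditions.
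\end{abstract}

\section{Introduction}

When a survey has few respondents in each area, direct estimates are noisy and are commonly shrunk toward a regression fit (Rao and Molina, 2015). The usual basis for the shrinkage is the model of Fay and Herriot (1979),
\begin{equation}\label{model}
y_i|\theta_i\sim N(\theta_i,D_i),\qquad \theta_i\sim N(x_i^\top\beta,A),\qquad i=1,\ldots,m,
\end{equation}
with direct estimates $y_i$, known sampling variances $D_i$ and covariates $x_i\in\Rb^p$. The second stage is only a working assumption. One outlying area can inflate the estimate of $A$ so much that the empirical Bayes (EB) estimator stops shrinking everywhere.

Robust modifications have been built on Huber's function (Ghosh et al., 2008; Sinha and Rao, 2009) and on density power divergence (Sugasawa, 2020). Kurisu, Ishihara and Sugasawa (2021), hereafter KIS, inserted $\ga$-divergence (Jones et al., 2001; Fujisawa and Eguchi, 2008) into Tweedie's formula to obtain a robust mean and a robust variance for each area. They then chose $\ga$ to minimize the total robust variance. They proved that this rule eventually selects $\ga=0$, which is EB, under (\ref{model}), and selects $\ga>0$ under well-separated contamination. Their theory does not address the error of the selected point estimator. There is reason for concern, since a rule that rewards small error bars appears to reward overconfidence. We therefore ask: \emph{when the rule abandons EB because the reported variance falls, does the actual error fall too?}

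In this work, we answer the question in finite samples and with no model for $\theta=(\theta_1,\ldots,\theta_m)$. There are three main findings. First, with suitable weights, the reduction in reported variance is a lower confidence bound for the reduction in actual loss, up to $O(p\log m)$. The reason is that the estimating equation for $A$ prevents the robust variance from understating the error. Second, this guarantee is sharp. It requires the sampling variances to exceed an explicit constant, below which the excess risk over EB can be of order $m$, and the order $p\log m$ is attained. The guarantee fails for selection by the Hyv\"arinen score (Sugasawa and Yonekura, 2021), although that score is the plug-in version of Stein's unbiased risk estimate (SURE). Third, for equal sampling variances, the rule nearly matches an oracle that deletes the $k$ worst areas, wherever they lie, as long as $k$ is small relative to $m$.

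We close with related work on risk bounds under misspecification. Tuning by estimated risk has been studied for linear shrinkage by Jiang et al.\ (2011), Xie et al.\ (2012) and Tibshirani and Rosset (2019). Bellec and Zhang (2021) treated SURE selection among Lipschitz estimators, with a remainder of order $\sqrt m$ in squared loss. Fast rates are known for nonparametric empirical Bayes under tail conditions on $\theta$ (Jiang and Zhang, 2009; Ghosh et al., 2025), and for SURE with normal working priors (Ghosh et al., 2025). Other ways to protect a shrinkage estimator include truncation (Stein, 1981), averaging (George, 1986; Leung and Barron, 2006) and robustified Bayes rules (Koenker and Gu, 2026). These results do not cover the estimator of KIS, which solves a nonconcave problem, need not be continuous in the data, and is not tuned by a risk estimate. To our knowledge, no finite-sample comparison with EB that is uniform in $\theta$ has been available for a divergence-based small area estimator.

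\section{Robust variances and the selection rule}\label{sec:method}

\subsection{The estimator}

For $\ga\in[0,1]$ and $\psi=(\beta,A)\in\Rb^p\times[0,\infty)$, put
\[
\tau=\frac1{1+\ga},\quad a=\frac{\ga\tau}2,\quad V_i=A+D_i,\quad
u_i=\frac{y_i-x_i^\top\beta}{\sqrt{V_i}},\quad w_i=(2\pi V_i)^{-a}e^{-\ga u_i^2/2}.
\]
Note that $0\le a\le1/4$. The objective function of KIS is $\Dc_\ga(y_i;\psi)=w_i/\ga$ for $\ga>0$, and $\Dc_0(y_i;\psi)$ is the log-density of $N(x_i^\top\beta,V_i)$. Its first two derivatives in $y_i$ are
\[
g_i=-\frac{w_iu_i}{\sqrt{V_i}},\qquad g_i'=-\frac{w_i}{V_i}(1-\ga u_i^2).
\]
The robust mean and variance are $y_i+D_ig_i$ and $D_i+D_i^2g_i'$. We write $\thh_i^{(\ga)}$ and $\widehat s_i^{\,2(\ga)}$ for their values at a measurable global maximizer $\psih^{(\ga)}$ of $\sum_i\Dc_\ga(y_i;\psi)$. Thus $\thh^{(0)}$ is EB with the maximum likelihood estimate of $\psi$. The reported variance, the actual loss and the loss of the direct estimator are
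\[
S_\ga=\sum_{i=1}^m\frac{\widehat s_i^{\,2(\ga)}}{D_i^2},\qquad
L_\ga=\sum_{i=1}^m\frac{(\thh_i^{(\ga)}-\theta_i)^2}{D_i^2},\qquad
L_{\rm D}=\sum_{i=1}^m\frac{(y_i-\theta_i)^2}{D_i^2}.
\]
Let $\Gamma\subset[0,1]$ be a finite set containing $0$ and at least one positive value. The selection rule is
\begin{equation}\label{rule}
\ga_{op}={\rm argmin}_{\ga\in\Gamma}\,S_\ga,
\end{equation}
with ties resolved in favor of the smallest value. KIS allow arbitrary fixed weights in the criterion, and use $1$ and $D_i^{-1}$. Our weights $D_i^{-2}$ match the estimating equation for $A$. When the $D_i$ are equal, all these choices give the same rule, and $L_\ga$ is a multiple of the ordinary squared error.

A Bayesian justification of (\ref{rule}) is not available, even with an improper prior.

\begin{prp}\label{notBayes}
Fix $\ga>0$, $\psi$ and $i$. There is no $\sigma$-finite prior for $\theta_i$, with finite marginal density, whose posterior mean is $y_i+D_ig_i$ for all $y_i$, or whose posterior variance is $D_i+D_i^2g_i'$ for all $y_i$.
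\end{prp}

\subsection{What the estimating equation implies}

Let $\ep_i=y_i-\theta_i$. For given $(\ga,\psi)$, define
\[
N=\sum_i\frac{w_i}{V_i},\qquad U=\sum_i\frac{w_iu_i^2}{V_i},\qquad
G=\sum_ig_i^2,\qquad T=-\sum_ig_i'=N-\ga U.
\]
A subscript $\ga$ on $G$ or $T$ indicates evaluation at $(\ga,\psih^{(\ga)})$. For functions $h_i$ of $y_i$, let $Z(h)=\sum_i(\ep_ih_i/D_i-h_i')$, where derivatives are always taken with $\psi$ held fixed. Expanding the square gives
\begin{equation}\label{identity}
S_\ga=\sum_iD_i^{-1}-T_\ga,\qquad L_\ga=L_{\rm D}+2Z(g)-2T_\ga+G_\ga.
\end{equation}
We have $E[L_{\rm D}]=\sum_iD_i^{-1}$, and $E[Z(g)]=0$ for nonrandom $\psi$ by Stein's identity. Apart from fluctuations, the reported variance is therefore conservative exactly when $G_\ga\le T_\ga$. Comparisons of this kind are familiar from loss estimation for pseudo-Bayes rules (Fourdrinier and Wells, 2012).

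The derivative of $\sum_i\Dc_\ga(y_i;\psi)$ in $A$ is $(U-\tau N)/2$. We call $(\ga,\psi)$ \emph{feasible} if $U\le\tau N$ for the observed data. Every local maximizer is feasible, with $U=\tau N$ if $A>0$.

\begin{prp}\label{basic}
Suppose that $D_i\ge D_L>0$ for all $i$. At every feasible $(\ga,\psi)$,
\[
U\le\tau N\le T\le N\qquad\text{and}\qquad G\le\{2\pi e(A+D_L)\}^{-a}\,T.
\]
\end{prp}

Hence $G_\ga\le T_\ga$ for every data set once $D_L\ge(2\pi e)^{-1}$. For $\ga=0$ there is equality whenever the estimate of $A$ is positive. The rule (\ref{rule}) thus compares an accurate assessment of EB with a pessimistic assessment of each competitor. A condition on $D_L$ appears because $w_i$ depends on the unit of measurement. In the next section we use the normality of the sampling errors to replace $(2\pi e)^{-1}$ by the best possible constant.

\section{Finite-sample properties}\label{sec:theory}

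We assume Condition 1 throughout, and Condition 2 where stated.

\begin{condition}
The $y_i\sim N(\theta_i,D_i)$ are independent, $0<D_L\le D_i\le D_U<\infty$, and $1\le p<m$. The vector $\theta$ and the covariates are nonrandom and otherwise arbitrary.
\end{condition}

\begin{condition}
$D_i=D\ge(2\pi)^{-1}$ for all $i$, $\Gamma\subset\{0\}\cup[1/m,1]$ and $|\Gamma|\le m+1$.
\end{condition}

Upper bounds under Condition 1 extend, by conditioning, to any joint distribution of the areal parameters.

\subsection{Comparison with the standard empirical Bayes estimator}

Define the threshold
\[
d(\ga)=\frac1{2\pi}\left(\frac{1+\ga}{1+2\ga}\right)^{3(1+\ga)/\ga}=\frac{(1+2a)^{-3/(2a)}}{2\pi}.
\]
It increases from $d(0+)=e^{-3}/(2\pi)\approx0.0079$ to $d(1)=(2/3)^6/(2\pi)\approx0.0140$. The left endpoint is the constant in Condition 3 of KIS, where it arises from a calculation under the normal model.

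\begin{theorem}\label{main}
Suppose that $D_L>d(\max\Gamma)$. There is a constant $C$, depending only on $D_L$, $D_U$ and $\Gamma$, such that for every $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{safe}
L_0-L_{\ga_{op}}\ \ge\ S_0-S_{\ga_{op}}-C(p\log m+t).
\end{equation}
Moreover,
\[
E[L_{\ga_{op}}]\le E[L_0]+Cp\log m,\qquad
E[L_\ga]\le E[S_\ga]+Cp\log m\quad(\ga\in\Gamma\setminus\{0\}).
\]
\end{theorem}

Since $S_0\ge S_{\ga_{op}}$, the possible harm from robustification is $O(m^{-1}p\log m)$ per area. The drop in the criterion, which can be read from a plot of $S_\ga$ against $\ga$, is realized as a drop in loss up to this remainder. For $\ga>0$, the proof uses only the feasibility of $\psih^{(\ga)}$, so Theorem \ref{main} also covers local solutions of the estimating equations.

The constant in Theorem \ref{main} deteriorates when $\Gamma$ has positive elements near $0$, because the margin between $G_\ga$ and $T_\ga$ then vanishes. For equal sampling variances, fine grids are in fact harmless.

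\begin{theorem}\label{fine}
Under Condition 2, there is a constant $C$, depending only on $D$, such that for every $t>0$, with probability at least $1-e^{-t}$,
\[
L_0-L_{\ga_{op}}\ \ge\ \tfrac12(S_0-S_{\ga_{op}})-C(p\log m+t).
\]
\end{theorem}

\subsection{Properties under arbitrary outlying areas}

A rule that always returned EB would also be safe, so we next show that (\ref{rule}) gains when it should. For $0\le k<m$, let
\[
A_k=\min_{|I|=m-k}\ \min_{\beta}\ \frac1{m-k}\sum_{i\in I}(\theta_i-x_i^\top\beta)^2,\qquad \sigma_k^2=A_k+D.
\]
Thus $A_k$ is the residual variance of $\theta$ after the $k$ worst areas are deleted. Let ${\rm MSE}=m^{-1}E\|\thh^{(\ga_{op})}-\theta\|^2$, which averages over all areas, including the outlying ones.

\begin{theorem}\label{gain}
Under Condition 2, there is a constant $C$, depending only on $D$, such that for all $0\le k<m$ and $\ga\in\Gamma\setminus\{0\}$,
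\begin{equation}\label{gain1}
{\rm MSE}\le D-\frac{D^2}{\sigma_k^2}(2\pi\sigma_k^2)^{-a}\Big(1-\frac km\Big)^{3+2/\ga}e^{-3\ga-3/\sqrt{m-k}}+C\sqrt{\frac{p\log m}m}.
\end{equation}
If $\Gamma=\{0,1/m,2/m,\ldots,1\}$, then
\begin{equation}\label{gain2}
{\rm MSE}\le\min_{0\le k<m}\left\{\frac{A_kD}{A_k+D}+C\sqrt{\frac{k+p\log m}m}\right\}.
\end{equation}
\end{theorem}

Suppose that $p\log m=o(m)$ and that $\Gamma$ contains a fixed positive value. By (\ref{gain1}), the gain over the direct estimator stays bounded away from zero whenever some fixed positive fraction of the areas follows a regression with bounded residual variance. That fraction may be less than one half.

Next, suppose that each $\theta_i$ follows (\ref{model}) with probability $1-\omega$ and is arbitrary otherwise. Taking $k$ to be the number of contaminated areas in (\ref{gain2}) and using Jensen's inequality, we bound the average risk by
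\[
\frac{AD}{A+D}+C\sqrt{\omega+m^{-1}p\log m}.
\]
The first term is the Bayes risk without contamination. Unlike in the theory of KIS, the contamination need not be separated from the normal component or have any moments, and it may depend on the covariates.

\subsection{Sharpness and comparison with SURE}

Neither the threshold nor the remainder in Theorem \ref{main} can be improved.

\begin{theorem}\label{sharp}
Let $D_i=D$ for all $i$.
\begin{itemize}
\item[(i)] Suppose that $\Gamma=\{0,\ga\}$, $D<d(\ga)$, $p=1$ and $x_i=1$. There is $b>0$ such that, for $\theta=(\sqrt{bm},0,\ldots,0)$, both $(L_{\ga_{op}}-L_0)/m$ and $(L_\ga-S_\ga)/m$ converge in mean to positive constants.
\item[(ii)] For every $D$ and $\Gamma$, there is $c>0$ such that, for all large $m$ and all $p\le\sqrt m$, some covariates and some $\theta$ satisfy $E[L_{\ga_{op}}]\ge E[L_0]+cp\log m$.
\end{itemize}
\end{theorem}

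Part (i) matters in practice, since estimated proportions often have sampling variances below $0.0079$. The remedy is to rescale the data before fitting, for instance so that $\min_iD_i=(2\pi)^{-1}$.

In view of (\ref{identity}), it may seem better to minimize
\[
H_\ga=G_\ga-2T_\ga=\sum_i(g_i^2+2g_i').
\]
Up to an additive constant, this is SURE with $\psih^{(\ga)}$ treated as fixed. It is also the Hyv\"arinen score criterion of Sugasawa and Yonekura (2021) applied to $\Dc_\ga$. Let $\ga_H$ be its minimizer over $\Gamma$.

\begin{theorem}\label{sure}
Suppose that $\Gamma=\{0,\ga\}$, $D_i=D$, $p=1$ and $x_i=1$. Then
\[
\liminf_{m\to\infty}\ \sup_{\theta\in\Rb^m}P\big(L_{\ga_H}-L_0>\sqrt m\big)>0.
\]
\end{theorem}

When $D>d(\ga)$, Theorem \ref{main} bounds the same probability for $\ga_{op}$ by $\exp(-c\sqrt m)$ for large $m$. The protection comes from the bias of $S_\ga$, which makes the rule leave EB only when the true advantage exceeds the noise in the comparison.

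\section{Discussion}

The robust variance is not a posterior variance, but its weighted total bounds the risk for every configuration of the areal parameters, up to a logarithmic remainder. This is what makes it safe to minimize.

The results have several limits. For unequal sampling variances they concern the weights $D_i^{-2}$ only, and they do not address the coverage of individual intervals. The comparison with SURE concerns the possible loss relative to EB, and SURE may exploit small gains that (\ref{rule}) declines. We do not claim that the term $\sqrt{k/m}$ in (\ref{gain2}) is optimal. Finally, we have not optimized the constants or carried out numerical studies, and a usable numerical value of $C$ in (\ref{safe}) would require a finer argument.

\section*{Supplementary material}
Section S1 proves Propositions \ref{notBayes} and \ref{basic}, and Section S2 proves Theorems \ref{main}--\ref{sure}.

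\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. {\it Ann. Statist.} 49. arXiv:1811.04121.
\item Fay, R. E. and R. A. Herriot (1979). Estimates of income for small places: an application of James--Stein procedures to census data. {\it J. Amer. Statist. Assoc.} 74.
\item Fourdrinier, D. and M. T. Wells (2012). On improved loss estimation for shrinkage estimators. {\it Statist. Sci.} 27.
\item Fujisawa, H. and S. Eguchi (2008). Robust parameter estimation with a small bias against heavy contamination. {\it J. Multivariate Anal.} 99.
\item George, E. I. (1986). Minimax multiple shrinkage estimation. {\it Ann. Statist.} 14.
\item Ghosh, M., T. Maiti and A. Roy (2008). Influence functions and robust Bayes and empirical Bayes small area estimation. {\it Biometrika} 95.
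\item Ghosh, S., N. Ignatiadis, F. Koehler and A. Lee (2025). Stein's unbiased risk estimate and Hyv\"arinen's score matching. arXiv:2502.20123.
\item Jiang, J., T. Nguyen and J. S. Rao (2011). Best predictive small area estimation. {\it J. Amer. Statist. Assoc.} 106.
\item Jiang, W. and C.-H. Zhang (2009). General maximum likelihood empirical Bayes estimation of normal means. {\it Ann. Statist.} 37.
\item Jones, M. C., N. L. Hjort, I. R. Harris and A. Basu (2001). A comparison of related density-based minimum divergence estimators. {\it Biometrika} 88.
\item Koenker, R. and J. Gu (2026). Robustifying empirical Bayes. arXiv:2603.00704.
\item Kurisu, D., T. Ishihara and S. Sugasawa (2021). Adaptively robust small area estimation: balancing robustness and efficiency of empirical Bayes confidence intervals. arXiv:2108.11551.
\item Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.} 28.
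\item Leung, G. and A. R. Barron (2006). Information theory and mixing least-squares regressions. {\it IEEE Trans. Inform. Theory} 52.
\item Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. {\it Proc. Conference on Learning Theory}.
\item Ramer, R. (1974). On nonlinear transformations of Gaussian measures. {\it J. Funct. Anal.} 15.
\item Rao, J. N. K. and I. Molina (2015). {\it Small Area Estimation}, 2nd ed. Wiley.
\item Sinha, S. K. and J. N. K. Rao (2009). Robust small area estimation. {\it Canad. J. Statist.} 37.
\item Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. {\it Ann. Statist.} 9.
\item Strawderman, W. E. and A. Cohen (1971). Admissibility of estimators of the mean vector of a multivariate normal distribution with quadratic loss. {\it Ann. Math. Statist.} 42.
\item Sugasawa, S. (2020). Robust empirical Bayes small area estimation with density power divergence. {\it Biometrika} 107.
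\item Sugasawa, S. and S. Yonekura (2021). On selection criteria for the tuning parameter in robust divergence. arXiv:2106.11540.
\item Tibshirani, R. J. and S. Rosset (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? {\it J. Amer. Statist. Assoc.} 114.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item Xie, X., S. C. Kou and L. D. Brown (2012). SURE estimates for a heteroscedastic hierarchical model. {\it J. Amer. Statist. Assoc.} 107.
\end{list}}

\newpage
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs for Section \ref{sec:method}}

We first note that $\psih^{(\ga)}$ exists for $\ga>0$. Along a maximizing sequence $A$ is bounded, so we may assume that $A$ converges and that each residual converges in $[-\infty,\infty]$. The finite limits are attained simultaneously by some $\beta$, because the range of a linear map is closed. The other terms of the objective tend to zero along the sequence and are positive at this $\beta$, so the supremum is attained.

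\subsection{Proof of Proposition \ref{notBayes}}

We use the classical test of whether a rule corresponds to a normal convolution (Strawderman and Cohen, 1971). Let $f$ be the marginal density under such a prior. In either case, Tweedie's formula shows that $\log f(y)-\Dc_\ga(y;\psi)$ is a real affine function $l(y)$. Both $f$ and $\exp(\Dc_\ga+l)$ are entire, so they agree on $\mathbb C$. At $y=x_i^\top\beta+{\rm i}v$, the convolution formula gives $|f(y)|\le f(x_i^\top\beta)e^{v^2/(2D_i)}$. However, $|\exp(\Dc_\ga+l)|$ is there a positive constant times $\exp\{\ga^{-1}(2\pi V_i)^{-a}e^{\ga v^2/(2V_i)}\}$. Letting $v\to\infty$ gives a contradiction. \qed

\subsection{Proof of Proposition \ref{basic}}

Feasibility gives $N\ge T=N-\ga U\ge(1-\ga\tau)N=\tau N\ge U$. The function $f(v)=ve^{-\ga v/2}$ is increasing and concave on $[0,2/\ga]$, which contains $\tau$, and decreasing afterward. Hence $f(v)\le f(\tau)+f'(\tau)(v-\tau)$ for all $v\ge0$, with $f'(\tau)>0$. Therefore
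\[
\{2\pi(A+D_L)\}^{a}G\le\sum_i\frac{w_i}{V_i}f(u_i^2)\le f(\tau)N+f'(\tau)(U-\tau N)\le e^{-a}\tau N\le e^{-a}T,
\]
which is the second claim. \qed

\section{Proofs for Section \ref{sec:theory}}

The positive constants $c$ and $C$ may change from line to line.

\subsection{Proof of Theorem \ref{main}}

We need two auxiliary results. Lemma \ref{threshold} sharpens Proposition \ref{basic} in expectation and is the source of the threshold. Lemma \ref{uniform} controls the fluctuations uniformly over the unbounded parameter space. For $\ga>0$, put
\[
q=\frac{1+\ga}{1+2\ga},\qquad \kappa_\ga=\{d(\ga)/D_L\}^a=(2\pi D_L)^{-a}q^{3/2}.
\]

\begin{lemma}\label{threshold}
For each $\ga\in(0,1]$ and $A\ge0$, there is $\ell\in[0,(2\pi D_L)^{-a}]$ such that, for all $\beta$, $\theta_i$ and $D_i\ge D_L$,
\[
E\big[w_i^2u_i^2-\kappa_\ga\tau w_i-\ell w_i(u_i^2-\tau)\big]\le0.
\]
\end{lemma}

\begin{proof}
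Let $B=D_L/(A+D_L)$ and $\lambda=\ga B$. Let $u$ be normal with variance $B$ and squared mean $v$, and put $\zeta=e^{-\ga u^2/2}$. Gaussian integration gives
\[
\frac{E[\zeta(u^2-\tau)]}{E[\zeta]}=\frac{v-v_0}{(1+\lambda)^2},\qquad
\frac{E[\zeta^2u^2]}{E[\zeta]}=f(v)\equiv\frac{(1+\lambda)^{1/2}}{(1+2\lambda)^{5/2}}(v+b)e^{-\alpha v},
\]
where
\[
v_0=\tau(1+\lambda)(1-B),\qquad b=B(1+2\lambda),\qquad \alpha=\frac{\ga}{2(1+\lambda)(1+2\lambda)}.
\]
Put $z=(1-B)/(1+2\lambda)\in[0,1-B]$. Clearing denominators verifies that
\begin{equation}\label{algebra}
\alpha v_0=az,\qquad \frac{1+\lambda}{1+2\lambda}=q(1+2az),\qquad
\frac{v_0+b}{(1+2\lambda)^2}=\tau q(1+2az^2).
\end{equation}
The function $f$ is increasing and concave while $\alpha(v+b)\le1$, and decreasing afterward. Since $\alpha(v_0+b)=az+\lambda/\{2(1+\lambda)\}\le1/2$, it lies below its tangent at $v_0$ on all of $[0,\infty)$. With $\ell_0=(1+\lambda)^2f'(v_0)\in[0,1]$, we obtain
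\begin{equation}\label{tangent}
E[\zeta^2u^2]\le f(v_0)E[\zeta]+\ell_0E[\zeta(u^2-\tau)].
\end{equation}
The function $\log(1-z)+2z^2$ vanishes at $0$ and has derivative $-(1-2z)^2/(1-z)\le0$. Thus $e^{2z^2}\le(1-z)^{-1}\le B^{-1}$, and (\ref{algebra}) yields
\[
f(v_0)=\tau q^{3/2}(1+2az)^{1/2}e^{-az}(1+2az^2)\le\tau q^{3/2}e^{2az^2}\le\tau q^{3/2}B^{-a}.
\]
The variable $u_i$ is normal with variance $D_i/V_i\ge B$. Its law is a location mixture of normal laws with variance $B$, so (\ref{tangent}) holds with $u=u_i$. Multiply this inequality by $(2\pi V_i)^{-a}\bar w$, where $\bar w=(2\pi D_L)^{-a}B^a\ge(2\pi V_i)^{-a}$. The claim follows with $\ell=\bar w\ell_0$.
\end{proof}

Let $\ga_L$ be the smallest positive element of $\Gamma$, and define
\[
Q(h)=\sum_i\{h_i^2/D_i+(h_i')^2\},\qquad \Pi=p\log(m|\Gamma|/\ga_L)+t.
\]
Since $w_i(1-\ga u_i^2)^2$ is bounded, we have $(g_i')^2\le Cw_i/V_i\le C$. By Proposition \ref{basic}, every feasible point therefore satisfies
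\begin{equation}\label{Qbound}
Q(g)\le CT,\qquad T\le N\le Cm/(A+D_L),
\end{equation}
with $C$ depending only on $D_L$.

\begin{lemma}\label{uniform}
There is a constant $C$, depending only on $D_L$ and $D_U$, such that the following statements hold for each $t>0$.
\begin{itemize}
\item[(i)] Let $0<s\le1/C$. With probability at least $1-e^{-t}$,
\[
|Z(h)|\le sQ(h)+C\Pi/s
\]
whenever $h$ is the vector $g$ at a feasible point with $\ga\in\Gamma$, or the difference of two such vectors.
\item[(ii)] Let $0<s\le\ga_L/C$. With probability at least $1-e^{-t}$,
\[
G\le(\kappa_\ga+Cs\ga_L^{-2})T+C\Pi/s
\]
at all feasible points with $\ga\in\Gamma\setminus\{0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
{\it Step 1: nonrandom parameters.} Let $h$ be the vector $g$ at a nonrandom $(\ga,\psi)$, or the difference of two such vectors. For $|s|\le1/C$ we have $|sh_i'|\le1/2$, so $y\mapsto y-sh_i(y)$ is an increasing bijection of $\Rb$. Substituting this map in the integral of the $N(\theta_i,D_i)$ density gives
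\[
E\big[\exp\{s\ep_ih_i/D_i-s^2h_i^2/(2D_i)\}(1-sh_i')\big]=1.
\]
This is the one-dimensional case of the formula of Ramer (1974). Using independence and
\begin{equation}\label{elem}
e^{v-v^2}\le1+v\qquad(|v|\le1/2),
\end{equation}
we obtain
\begin{equation}\label{exp1}
E\exp\{sZ(h)-s^2Q(h)\}\le1.
\end{equation}
For $\ga>0$, let $\xi_i$ be the variable inside the expectation in Lemma \ref{threshold}, divided by $V_i$. Then $E[\xi_i]\le0$ and $|\xi_i|\le C(1+u_i^2)w_i/V_i$. Consequently $|\xi_i|\le C/\ga$ and $\xi_i^2\le C\ga^{-2}w_i/V_i$. For $0<s\le\ga_L/C$, (\ref{elem}) gives
\begin{equation}\label{exp2}
E\exp\big[s\{G-\kappa_\ga\tau N-\ell(U-\tau N)\}-Cs^2\ga_L^{-2}N\big]\le1.
\end{equation}

{\it Step 2: a finite net.} Let $R=\lceil R_0(m+t)/\ga_L\rceil$, where $R_0$ is large and depends only on $D_L$ and $D_U$. The event $\Omega=\{\max_i|\ep_i|\le R\}$ has probability at least $1-e^{-t}/2$. Also $p\log R\le C\Pi$, since $p\log(m+t)\le p\log m+t$.

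Divide $[0,R^5]$ and $[-R^6,R^6)$ into intervals of length $R^{-26}$. Complete the second partition to a partition of $\Rb$ by adding two half-lines. Classify the points $(\ga,\psi)$ with $\ga\in\Gamma$ and $A\le R^5$ by the value of $\ga$, the interval containing $A$, and the intervals containing $\theta_i-x_i^\top\beta$, $i=1,\ldots,m$. Any $J$ half-spaces in $\Rb^p$ generate at most $(J+1)^p$ membership patterns, and here $J\le3mR^{32}$. Hence there are at most $e^{C\Pi}$ nonempty classes. Choose a nonrandom representative of each. Add a null point at which all the functions $w_i$ and $g_i$ and all the sums are zero.

We claim that, on $\Omega$, each feasible point has a net point at which the quantities
\begin{equation}\label{three}
g_i,\qquad w_i/V_i,\qquad w_iu_i^2/V_i
\end{equation}
differ from its own by at most $CR^{-2}$ for every $i$. If $A>R^5$, then $N$, $U$ and $G$ are at most $CR^{-4}$ by (\ref{Qbound}), and the null point works.

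Otherwise take the representative of the class, and write $r_i=y_i-x_i^\top\beta$. If $\theta_i-x_i^\top\beta$ lies in a bounded interval, then $|r_i|\le2R^6$ at both points. The derivatives of (\ref{three}) in $(r_i,V_i)$ are bounded by $C(1+r_i^4)\le CR^{24}$, which proves the claim for this $i$. If it lies in a half-line, then $|r_i|\ge R^6/2$ at both points. For $\ga>0$, the bound $w_i\le CV_i^2/(\ga^2r_i^4)$ shows that all three quantities are at most $CR^{-2}$ in absolute value. For $\ga=0$ this case cannot occur, because feasibility gives $r_i^2/V_i^2\le m/D_L$ and hence $|r_i|\le CR^{11/2}<R^6/2$.

{\it Step 3: conclusion.} Apply Markov's inequality to (\ref{exp1}), with both signs of $s$, at all net points and all pairs of net points. A union bound gives the inequality in (i) on the net with probability at least $1-e^{-t}/2$. On $\Omega$, passing between feasible points and their net points changes each of $Z(h)$, $Q(h)$, $G$, $U$ and $N$ by at most $C$. This follows from Step 2, (\ref{Qbound}) and $m\le R$, and proves (i).

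In the same way, (\ref{exp2}) gives
\[
G\le\kappa_\ga\tau N+\ell(U-\tau N)+Cs\ga_L^{-2}N+C\Pi/s
\]
at every feasible point with $\ga>0$, where $\ell\in[0,C]$ belongs to its net point. Since $U\le\tau N\le T$ and $N\le2T$, (ii) follows.
\end{proof}

We now prove Theorem \ref{main}. Constants may depend on $\Gamma$, so $\Pi\le C(p\log m+t)$. As $d$ is increasing, $\kappa\equiv\max_{\ga\in\Gamma\setminus\{0\}}\kappa_\ga<1$. Put $\eta=(1-\kappa)/5$. With probability at least $1-3e^{-t}$, the fitted values satisfy
\begin{gather*}
|Z(g)|\le\eta T_\ga+C\Pi\quad(\ga\in\Gamma),\qquad
G_\ga\le(\kappa+\eta)T_\ga+C\Pi\quad(\ga\in\Gamma\setminus\{0\}),\\
L_{\rm D}\le(1+2\eta)\sum_iD_i^{-1}+Ct.
\end{gather*}
The first two bounds come from (\ref{Qbound}) and Lemma \ref{uniform} with a small constant $s$. The third follows from Lemma 1 of Laurent and Massart (2000), by which
$L_{\rm D}\le\sum_iD_i^{-1}+2(t\sum_iD_i^{-2})^{1/2}+2t/D_L$ with probability at least $1-e^{-t}$. On this event, (\ref{identity}) gives
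\begin{equation}\label{upper}
L_\ga-L_{\rm D}\le-(2-\kappa-3\eta)T_\ga+C\Pi=-(1+2\eta)T_\ga+C\Pi\qquad(\ga>0).
\end{equation}
For EB we have the opposite bound
\begin{equation}\label{lower}
L_0-L_{\rm D}\ge-(1+2\eta)T_0-C\Pi.
\end{equation}
Indeed, if the maximum likelihood estimate of $A$ is positive, then $G_0=T_0$ and (\ref{identity}) applies. If it is zero, then $T_0=\sum_iD_i^{-1}$, and (\ref{lower}) follows from $L_0\ge0$ and the bound on $L_{\rm D}$.

If $\ga_{op}=0$, (\ref{safe}) is trivial. Otherwise subtract (\ref{upper}) from (\ref{lower}) and use $T_{\ga_{op}}-T_0=S_0-S_{\ga_{op}}\ge0$. Replacing $t$ by $t+\log3$ proves (\ref{safe}). Integrating the tail bounds (\ref{safe}) and (\ref{upper}) gives the two bounds in expectation. \qed

\subsection{Proof of Theorem \ref{fine}}

We show that whenever the margin in favor of the selected estimator is small, that estimator is close to EB. Assume that $\ga=\ga_{op}>0$. Unmarked quantities refer to $\psih^{(\ga)}$, and $V_0$ and $g^0$ refer to $\psih^{(0)}$. Put
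\[
\bar w=(2\pi V)^{-a}\le1,\qquad \rho=V/V_0,\qquad \Sigma=(T-T_0)+(T-G).
\]
Since $m/V_0=T_0<T\le N\le m/V$, we have $\rho<1$ and $V_0>D$. Thus $V_0$ is the mean squared least squares residual and $G_0=T_0$. By (\ref{identity}),
\begin{equation}\label{diff}
L_\ga-L_0=2Z(g-g^0)-\Sigma.
\end{equation}
Proposition \ref{basic} gives $G\le\bar we^{-a}T$. Moreover, $1-e^{-a}\ge\ga/5$ and $G\le U\le T$. Hence
\begin{equation}\label{margins}
\ga T\le5\Sigma,\qquad(1-\bar w)T\le\Sigma,\qquad T-U\le\Sigma,\qquad T-T_0\le\Sigma.
\end{equation}

Compare the $\ga$-objective at $\psih^{(\ga)}$ with its value at $\psih^{(0)}$. Jensen's inequality gives
\[
e^\ga TV\ge NV=\sum_iw_i\ge m(2\pi V_0)^{-a}e^{-\ga/2}=T_0V_0\,\bar w\rho^ae^{-\ga/2}.
\]
Therefore $\rho^{1/2}\ge\rho^{1-a}\ge\bar we^{-3\ga/2}T_0/T$, and (\ref{margins}) yields
\[
(1-\rho)T\le2(1-\rho^{1/2})T\le2\{(1-\bar w)T+\tfrac32\ga T+T-T_0\}\le19\Sigma.
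\]

The estimating equation $\sum_ig_ix_i=0$ allows us to replace the least squares residuals by the robust residuals in $\sum_ig_ig_i^0$. This gives $\sum_ig_ig_i^0=\sum_iw_iu_i^2/V_0=\rho U$, so that
\[
\sum_i(g_i-g_i^0)^2=G+T_0-2\rho U\le2(T-U)+2(1-\rho)T\le40\Sigma.
\]
Next, $e^{-v/2}(1-v)^2\le1+v$ for $v\ge0$, so $\sum_i(g_i')^2\le(N+\ga U)/V\le(1+2\ga)T/V$. Since $(g_i^0)'=-1/V_0$,
\[
\sum_i\{g_i'-(g_i^0)'\}^2=\sum_i(g_i')^2-\frac{2T-T_0}{V_0}\le\frac{(1+2\ga-\rho)T}V\le\frac{29\Sigma}D.
\]
Thus $Q(g-g^0)\le69\Sigma/D$ for every data set with $\ga_{op}>0$. Apply Lemma \ref{uniform}(i) with a constant $s\le D/276$. Then (\ref{diff}) is at most $-\Sigma/2+C\Pi$. Finally, $\Sigma\ge S_0-S_\ga$, and $\Pi\le C(p\log m+t)$ under Condition 2. \qed

\subsection{Proof of Theorem \ref{gain}}

Under Condition 2, $G_\ga\le T_\ga\le m/D$ and $L_\ga\le2L_{\rm D}+2G_\ga$, so ${\rm MSE}\le4D$. We may therefore assume that $p\log m\le m$. Apply Lemma \ref{uniform}(i) with $s=C^{-1}(p\log m/m)^{1/2}$, use (\ref{Qbound}), and integrate the tail. Since $T_{\ga_{op}}\ge T_\ga$, (\ref{identity}) gives
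\begin{equation}\label{mse}
{\rm MSE}=\frac{D^2}mE[L_{\ga_{op}}]\le D-\frac{D^2}mE[T_\ga]+C\sqrt{\frac{p\log m}m}\qquad(\ga\in\Gamma).
\end{equation}

Let $(I,\beta)$ attain $A_k$. The average of $(y_i-x_i^\top\beta)^2/\sigma_k^2$ over $I$ has mean $1$ and variance at most $2/(m-k)$. Let $\chi$ be the larger of this average and $1$, so that $E[\chi]\le1+(m-k)^{-1/2}$. Fix $\ga>0$, and let $w_i$ and $V$ refer to $\psih^{(\ga)}$. Comparison with $(\beta,A_k)$ and Jensen's inequality give
\[
\frac1m\sum_iw_i\ge\underline w\equiv\Big(1-\frac km\Big)(2\pi\sigma_k^2)^{-a}e^{-\ga\chi/2}.
\]
We claim that
\[
\frac1V\ge2\pi\{(1+a)\underline w\}^{1/a}=\frac1{\sigma_k^2}\Big(1-\frac km\Big)^{1/a}(1+a)^{1/a}e^{-(1+\ga)\chi}.
\]
If $V=D$, this holds because the right side is at most $1/\sigma_k^2$. If $V>D$, then $U=\tau N$, and the claim follows from
\[
(1+a)\sum_iw_i=\sum_iw_i(1+\ga u_i^2/2)\le m(2\pi V)^{-a}.
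\]
Now use $T_\ga\ge\tau m\underline w/V$, together with $\tau\ge e^{-\ga}$, $(1+a)^{1/a}\ge e^{1-\ga/4}$ and $1+1/a=3+2/\ga$. We obtain
\[
T_\ga\ge\frac m{\sigma_k^2}(2\pi\sigma_k^2)^{-a}\Big(1-\frac km\Big)^{3+2/\ga}\exp\{1-\tfrac54\ga-(1+\tfrac32\ga)\chi\}.
\]
Jensen's inequality and (\ref{mse}) prove (\ref{gain1}).

For (\ref{gain2}), we may assume that $k\le m/2$. Put $\delta=\{(k+1)/m\}^{1/2}$ and choose $\ga\in\Gamma\cap[\delta,2\delta]$. The factor multiplying $D^2/\sigma_k^2$ in (\ref{gain1}) is at least
\[
1-\frac\ga2\log(2\pi\sigma_k^2)-\frac{5k}{\ga m}-3\ga-3\sqrt{\frac2m}\ \ge\ 1-\delta\log(2\pi\sigma_k^2)-C\delta.
\]
Since $\sigma_k^{-2}\log(2\pi\sigma_k^2)\le2\pi$ and $D-D^2/\sigma_k^2=A_kD/(A_k+D)$, the result follows. \qed

\subsection{Proof of Theorem \ref{sharp}(i)}

We describe a family of examples that also serves for Theorem \ref{sure}. Let $x_i=1$ and $\theta_1=\sqrt{bm}$ with $b>0$. Let $\theta_2,\ldots,\theta_m$ be independent $N(0,\sigma^2-D)$ variables, where $\sigma^2\ge D$. For $i\ge2$,
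\[
E[w_i]=(2\pi V)^{-a}(1+\ga\sigma^2/V)^{-1/2}\exp\Big\{-\frac{\ga\beta^2}{2(V+\ga\sigma^2)}\Big\}.
\]
This has a unique maximum at $(\beta,V)=(0,\sigma^2)$, with nonsingular Hessian. The function $w_i$ is uniformly bounded, and for each $y_i$ it extends continuously, by zero, to the one-point compactification of the parameter space. A dominated class that is continuous in a compact parameter obeys the uniform law of large numbers (van der Vaart, 1998, Example 19.8). The first area contributes $O(1)$ to the objective, so $\psih^{(\ga)}\to(0,\sigma^2-D)$ in probability.

Let $g_*$ be the function $g_i$ at this limit, and let $y\sim N(0,\sigma^2)$. Put
\[
\bar T=-E[g_*'(y)]=\sigma^{-2}(2\pi\sigma^2)^{-a}(1+\ga)^{-3/2},\qquad \kappa=\{d(\ga)/\sigma^2\}^a,\qquad \nu=\sigma^2+b.
\]
Then $E[g_*(y)^2]=\kappa\bar T$. The same uniform law near the limit, and $V_0\to\nu$, give
\[
T_\ga/m\to\bar T,\qquad G_\ga/m\to\kappa\bar T,\qquad T_0/m\to1/\nu,\qquad G_0/m\to1/\nu
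\]
in probability, and $Z(g)/m\to0$ for both fits. Stein's identity also gives
\begin{equation}\label{fisher}
\sigma^{-2}-(2-\kappa)\bar T=E\big[\{g_*(y)+y/\sigma^2\}^2\big]>0.
\end{equation}

Now take $\sigma^2=D<d(\ga)$, so that $\theta_2=\cdots=\theta_m=0$ and $\kappa>1$. By (\ref{fisher}), we can choose $b>0$ such that $(2-\kappa)\bar T<1/\nu<\bar T$. Then $P(\ga_{op}=\ga)\to1$, and by (\ref{identity}),
\[
\frac{L_\ga-L_0}m\to\frac1\nu-(2-\kappa)\bar T>0,\qquad \frac{L_\ga-S_\ga}m\to(\kappa-1)\bar T>0.
\]
The variables $L_0$, $L_\ga$ and $|S_\ga|$ are at most $2L_{\rm D}+Cm$. Uniform integrability gives convergence in mean. \qed

\subsection{Proof of Theorem \ref{sharp}(ii)}

We offer the robust fit many identical, distant clusters, so that it selects the one in which the noise is most misleading.

{\it Step 1: construction.} Let $n$ be the largest integer with $pn2^n\le m$. For large $m$, we have $n\ge\frac13\log_2m$. Form $p$ groups, each consisting of $2^n$ clusters of $n$ areas. In group $l$, let $x_i$ be the $l$th unit vector. In the $k$th cluster of each group, let the areal parameters be
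\[
k\Lambda+\vartheta_j,\qquad \vartheta_j=\mu j/n,\qquad j=1,\ldots,n.
\]
Any remaining areas have $x_i=0$ and $\theta_i=\Lambda$. We first fix a large $\mu$, then take $m$ large enough that $n\ge\mu$, and finally take $\Lambda$ large. Until $\mu$ is fixed, constants depend only on $D$ and $\Gamma$.

Since $P(\chi_n^2>Cn)\le(\sqrt2e^{-C/4})^n$, there is $C_1$ such that the following event $\mathcal E_1$ has probability at least $1-m^{-3}$: the noise vector of every cluster, and the noise of every remaining area, has squared norm at most $C_1n$.

{\it Step 2: one cluster.} Fix $\ga\in\Gamma\setminus\{0\}$. For $v\in\Rb^n$, define
\[
F(v;b,V)=\ga^{-1}(2\pi V)^{-a}\sum_{j=1}^ne^{-\ga(v_j-b)^2/(2V)}.
\]
Suppose that $\|v-\vartheta\|^2\le C_1n$. Jensen's inequality gives $F(v;0,\mu^2)\ge cn\mu^{-2a}$. At most $C_1n\mu^{-2/3}$ indices have $|v_j-\vartheta_j|>\mu^{1/3}$. By comparison with an integral, the other indices contribute at most $1+(n/\mu)\{2\mu^{1/3}+(2\pi V/\ga)^{1/2}\}$ to the sum. Thus
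\[
F(v;b,V)\le CnV^{-a}(\sqrt V/\mu+\mu^{-2/3}).
\]
As $a\le1/4$, there is $c_0>0$ such that, for all large $\mu$,
\begin{equation}\label{nozoom}
F(v;b,V)\le\tfrac12F(v;0,\mu^2)\qquad(b\in\Rb,\ D\le V\le c_0\mu^2).
\end{equation}
For $V\ge c_0\mu^2$, the Hessian of $F$ in $v$ is diagonal with entries bounded in absolute value by $C\mu^{-2-2a}$. A first-order expansion between $v$ and $\vartheta$ therefore has error at most $r\equiv Cn\mu^{-2-2a}$.

Let $(b_*,V_*)$ maximize $F(\vartheta;\cdot,\cdot)$ over $V\ge D$, with value $F_*\ge cn\mu^{-2a}$. Let $h_*$ be the gradient of $F$ in $v$ at $(\vartheta;b_*,V_*)$. By (\ref{nozoom}) and $F\le CnV^{-a}$, we have $c_0\mu^2\le V_*\le C\mu^2$. Put $u_j=(\vartheta_j-b_*)/\sqrt{V_*}$ and $\zeta_j=e^{-\ga u_j^2/2}$. Stationarity gives $b_*\in[0,\mu]$, so $u_j^2\le1/c_0$, and it also gives $\sum_j\zeta_ju_j^2=\tau\sum_j\zeta_j\ge cn$. By the Cauchy--Schwarz inequality, $\sum_j\zeta_j^2u_j^2\ge cn$. Hence
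\begin{equation}\label{grad}
\|h_*\|\ge c\sqrt n\,\mu^{-1-2a}.
\end{equation}

{\it Step 3: selection among clusters.} Let $\mathcal E_2$ be the event that, for each positive $\ga\in\Gamma$, every group contains a cluster whose noise vector has inner product at least $\|h_*\|\sqrt{Dn}$ with $h_*$. With $\Phi$ the standard normal distribution function, we have, for large $m$,
\[
P(\mathcal E_2^c)\le|\Gamma|\,p\exp\{-2^n\Phi(-\sqrt n)\}\le|\Gamma|\,p\exp(-e^{n/6}).
\]
Thus $\mathcal E=\mathcal E_1\cap\mathcal E_2$ has probability at least $1-m^{-2}$. Below, $o(1)$ refers to $\Lambda\to\infty$ with $m$ fixed, uniformly on $\mathcal E$.

Any one area in a group can be fitted exactly, so $\sum_iw_i\ge(2\pi D)^{-a}$ at $\psih^{(\ga)}$. It follows that the fitted $V$ is at most $Dm^{1/a}$, and that $T_\ga$ has a positive lower bound free of $\Lambda$. Consequently, apart from the cluster nearest to the fitted mean in each group, all areas together contribute $o(1)$ to the objective and to $\sum_ig_i\ep_i$. By (\ref{nozoom}), the fitted $V$ exceeds $c_0\mu^2$ for large $\Lambda$.

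We bound the maximized objective from below by using $(b_*,V_*)$ on the clusters supplied by $\mathcal E_2$. We bound it from above by expanding $F$ around the observations in the nearest clusters and using $F(\vartheta;\cdot,\cdot)\le F_*$. This gives
\[
p\big(F_*+\|h_*\|\sqrt{Dn}-r\big)\le\sum_i\Dc_\ga(y_i;\psih^{(\ga)})\le p(F_*+r)+\sum_ig_i\ep_i+o(1).
\]
By (\ref{grad}), $\sum_ig_i\ep_i\ge pn\mu^{-1-2a}(c-C/\mu)-o(1)$. Fix $\mu$ so large that $c-C/\mu>0$ for every positive $\ga\in\Gamma$. For all such $\ga$ and large $\Lambda$,
\[
L_\ga-L_{\rm D}=\frac2D\sum_ig_i\ep_i+G_\ga\ge cpn\quad\text{on }\mathcal E.
\]
Meanwhile $V_0\to\infty$, so $G_0\le T_0=o(1)$ and $L_0-L_{\rm D}=o(1)$. Hence $\ga_{op}>0$ and $L_{\ga_{op}}-L_0\ge cpn$ on $\mathcal E$. Finally, $L_0\le2L_{\rm D}+2m/D$ gives $E[L_01_{\mathcal E^c}]\le(E[L_0^2])^{1/2}/m\le C$. Since $n\ge\frac13\log_2m$, the result follows. \qed

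\subsection{Proof of Theorem \ref{sure}}

Use the family in the proof of Theorem \ref{sharp}(i), now with $\sigma^2>\max\{D,d(\ga)\}$. Then $\kappa<1$, and by (\ref{fisher}) we can choose $b>0$ such that $1/\nu=(2-\kappa)\bar T$.

The limit of $\psih^{(\ga)}$ is an interior point with nonsingular Hessian. Near it, the $\psi$-derivatives of each order of $w_i$, $g_i$ and $g_i'$ are bounded uniformly in $y_i$. Taylor expansion of the estimating equations shows that $\psih^{(\ga)}$ is asymptotically linear with a bounded influence function. A second expansion gives
\[
H_\ga=\sum_{i\ge2}f(y_i)+o_p(\sqrt m),\qquad
Z(g)=\sum_{i\ge2}\{\ep_ig_*(y_i)/D-g_*'(y_i)\}+o_p(\sqrt m),
\]
where $f$ is bounded and has mean $-1/\nu$. The second formula has no term from estimating $\psi$, because the summand has mean zero for every $\psi$. For EB, $V_0=m^{-1}\sum_i(y_i-\bar y)^2$ with probability tending to one, and direct expansion gives
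\begin{align*}
H_0&=-\frac m\nu+\frac1{\nu^2}\Big\{\sum_{i\ge2}(y_i^2-\sigma^2)+2\sqrt{bm}\,\ep_1\Big\}+O_p(1),\\
Z(g^0)&=-\frac1\nu\Big\{\sum_{i\ge2}(\ep_iy_i/D-1)+\sqrt{bm}\,\ep_1/D\Big\}+O_p(1).
\end{align*}
Hence $m^{-1/2}(H_\ga-H_0,\,Z(g-g^0))$ converges in distribution to a centered normal vector. As $\ep_1$ is independent of the other areas, the limiting covariance matrix is at least that of
\[
\big(f(y_2)-y_2^2/\nu^2,\ \ \ep_2h(y_2)/D-h'(y_2)\big),\qquad h(y)=g_*(y)+y/\nu.
\]
The first coordinate is a nonconstant function of $y_2$. The second has positive conditional variance given $y_2$ wherever $h(y_2)\ne0$, because $\sigma^2>D$. The covariance matrix is therefore nonsingular.

By (\ref{identity}), $L_\ga-L_0=H_\ga-H_0+2Z(g-g^0)$. It follows that the probability of $\{H_\ga<H_0,\ L_\ga-L_0>\sqrt m\}$ has a positive limit. This probability is an average over $\theta$, so the supremum over $\theta$ is at least as large. \qed

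\end{document}
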